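# Welfare Limits of Tracing in Asymmetric Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the total payoff secured by tracing quantal response equilibria from the uniform profile in asymmetric pure coordination games. In generic $n$-player games, logarithmic tracing secures the fraction $(1-1/n)^{n-1}>1/e$ of the optimum, and this bound is tight. With at least six actions, the constant $1/e$ cannot be improved by any symmetric, analytic, regular response function that depends only on payoff differences. Under every such response other than the logarithmic one, including logit and probit, there are open sets of $n$-player games, for all large $n$, in which the selected equilibria coordinate with probability $O(3^{-n})$. By contrast, explicit analytic regular responses that also depend on payoff levels secure any prescribed fraction below one, in generic games of every size.

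## 1. Introduction

An equilibrium of a coordination game can be inefficient because the players agree on a poor outcome, or because they randomize and rarely agree at all. Tracing methods select an equilibrium by following a family of perturbed games (Harsanyi, 1975), often defined by a quantal response function (McKelvey and Palfrey, 1995; Turocy, 2005; Zhang, 2016). For the logarithmic response, Zhang and Hofbauer (2016) obtained a square-root selection rule in $2\times2$ coordination games. Dong and Zhang (2026) extended it to a payoff index for pure coordination games of any size. They note that their criterion differs from total-payoff maximization, and they leave other response functions open.

This paper asks how much welfare their criterion can lose and whether another response function can do better. Panageas and Piliouras (2016) and Sakos et al. (2024) study the welfare of learning dynamics, averaged over initial conditions. Pradelski and Young (2012) obtain efficient equilibria from a stochastic learning rule with internal states. We consider the worst case for a static response function, and we know of no earlier welfare bound for tracing in these games.

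The answer turns on translation invariance, which means that choices depend only on payoff differences. Every response derived from an additive regularizer or from additive payoff shocks has this property. Among translation-invariant analytic regular responses with at least six actions, the welfare guarantee over all numbers of players is $1/e$ for the logarithm and zero for every other response. The axioms of Goeree, Holt and Palfrey (2005) do not impose translation invariance, and without it we construct responses whose guarantee is arbitrarily close to one. The construction uses the variables and the first-peak argument of Dong and Zhang. The impossibility result requires a different method, which turns any finite-order departure from the logarithm into robust miscoordination.

Section 2 defines the welfare guarantee. Section 3 proves the two bounds, and Section 4 discusses their scope.

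## 2. Model

There are $n\ge2$ players and $m\ge2$ actions. Player $i$ earns $a_{ij}>0$ if everyone chooses action $j$, and earns zero if the choices differ. At a mixed profile $x$, put $P_j(x)=\prod_i x_{ij}$ and $v_{ij}(x)=a_{ij}\prod_{l\ne i}x_{lj}$. We write $\|\cdot\|$ for the maximum norm, $\circ$ for the coordinatewise product, and $\mathbf 1$ for the vector of ones.

A *response function* is a continuous map $\sigma$ from $\mathbb R^m_+$ to the interior of the probability simplex such that:

- **(R1)** permuting the coordinates of $z$ permutes those of $\sigma(z)$ in the same way;
- **(R2)** $z_j>z_k$ implies $\sigma_j(z)>\sigma_k(z)$;
- **(R3)** $z\cdot\sigma(z)/\|z\|\to1$ as $\|z\|\to\infty$.

Adapting Goeree, Holt and Palfrey (2005), we call $\sigma$ *regular* if it is $C^\infty$ and $\partial\sigma_j/\partial z_j>0$. Smoothness and analyticity are required up to the boundary of $\mathbb R^m_+$, in the sense of local extensions. The response is *translation invariant* if $\sigma(z+t\mathbf 1)=\sigma(z)$ for all $t\ge0$.

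Logarithmic regularization gives $\sigma^{\log}_j(z)=1/(\mu-z_j)$, where $\mu>\|z\|$ normalizes the probabilities. A response is *logarithmic* if it equals $\sigma^{\log}(cz)$ for some $c>0$. The factor $c$ only rescales the tracing parameter.

An equilibrium at $\lambda\ge0$ satisfies $x_i=\sigma(\lambda v_i(x))$ for all $i$. As in Dong and Zhang (2026), $C_0$ is the connected component of the equilibrium graph that contains the uniform profile at $\lambda=0$. The set $L(C_0)$ consists of the accumulation points of $x$ along $C_0$ as $\lambda\to\infty$. By (R3), these are Nash equilibria.

Browder's (1960) theorem states that the fixed-point graph of a continuous family of self-maps of a compact convex Euclidean set, indexed by $[0,\Lambda]$, has a connected subset meeting both ends. The equilibrium at $\lambda=0$ is unique, so $L(C_0)$ is nonempty.

Let
$$T_j=\sum_i a_{ij},\qquad W(x)=\sum_jT_jP_j(x),\qquad W^*=\max_jT_j.$$
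The *welfare guarantee* $\rho_n(\sigma)$ is the supremum of all $\rho$ such that, on an open dense set of $n$-player games, every $x\in L(C_0)$ satisfies $W(x)\ge\rho W^*$.

Following Dong and Zhang, we use the variables $U_j=\lambda P_j(x)$. If $z_i=\lambda v_i(x)$, then $z_i\circ x_i=a_i\circ U$. A best action has probability at least $1/m$, so
$$\|u\|\le\|z\|\le m\|u\|\qquad\text{whenever }u=z\circ\sigma(z).\tag{1}$$
Thus, in a given game, a bound on $U$ keeps all equilibrium probabilities away from zero and bounds $\lambda=U_j/P_j$. In other words,
$$\lambda\to\infty\quad\text{implies}\quad\|U\|\to\infty.\tag{2}$$

## 3. Results

For an integer $\nu\ge1$, define
$$w_\nu(u)=\exp\int_0^u(1+s^\nu)^{-1/\nu}\,ds.$$
Let $\sigma^{(\nu)}(z)$ be the solution $x$ of
$$x_j=\frac{w(z_jx_j)}{\sum_l w(z_lx_l)},\qquad j=1,\dots,m,\tag{3}$$
with $w=w_\nu$. We show below that the solution is unique. Since $w_1(u)=1+u$, we have $\sigma^{(1)}=\sigma^{\log}$.

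**Theorem 1.** *For all $n,m\ge2$, each $\sigma^{(\nu)}$ is an analytic regular response function, and*
$$\rho_n(\sigma^{\log})=\Big(1-\frac1n\Big)^{n-1},\qquad \rho_n(\sigma^{(\nu)})\ge e^{-2/\nu^2}.$$

**Proof outline:** Equation (3) separates the equilibrium conditions across actions, so selection follows an index. Concavity of $\log w$ places this index between two multiples of total payoff.

**Proof:** Let $w$ be continuous and strictly increasing, with $w(0)=1$. Suppose that $w(u)/u$ decreases strictly to a limit $\gamma>0$.

We first show that (3) defines a response function. For $\mu>\gamma z_j$, the equation $w(z_jx_j)/x_j=\mu$ has a unique positive solution $x_j=\chi(z_j,\mu)$. This solution increases strictly in $z_j$. It decreases strictly from $\infty$ to $0$ in $\mu$. Hence exactly one $\mu>\gamma\|z\|$ makes the probabilities sum to one, and (3) has a unique solution $\sigma^w(z)$.

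The map $\sigma^w$ has a closed graph, so it is continuous. It satisfies (R1) and (R2) by construction. For each $\epsilon>0$ there is a constant $C_\epsilon$ with $w(u)\le(\gamma+\epsilon)u+C_\epsilon$. Therefore
$$\gamma\|z\|<\mu=\sum_lw(z_lx_l)\le(\gamma+\epsilon)\,z\cdot x+mC_\epsilon,$$
which gives (R3).

If $w$ is analytic with $w'>0$ and $uw'<w$, the implicit function theorem shows that $\sigma^w$ is analytic and that $\chi_z>0>\chi_\mu$. Then
$$\frac{\partial\sigma^w_j}{\partial z_j}=\chi_z(z_j,\mu)\Big(1-\frac{\chi_\mu(z_j,\mu)}{\sum_l\chi_\mu(z_l,\mu)}\Big)>0.$$

We next identify the selected outcome. Define
$$f_j(t)=\frac{t}{\prod_iw(a_{ij}t)},\qquad K_j=\frac1{\max_{t>0}f_j(t)}.$$
The maximum is attained at some $t_j>0$, because $f_j$ tends to zero at both ends. At an equilibrium, $x_{ij}=w(a_{ij}U_j)/\mu_i$, so $f_j(U_j)=\lambda/\prod_i\mu_i$ for every $j$.

Suppose that $k$ uniquely maximizes $K_j$. For $j\ne k$,
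$$f_j(U_j)=f_k(U_k)\le1/K_k<f_j(t_j).$$
Thus $U_j\ne t_j$, and connectedness gives $U_j<t_j$ throughout $C_0$. By (2), $U_k\to\infty$ as $\lambda\to\infty$, and hence $x_{ik}\to1$ for all $i$. The index $K_j$ is monotone and homogeneous of degree one in $(a_{ij})_i$, so it is continuous. The games with a unique maximizer therefore form an open dense set.

Now suppose that $\log w$ is concave. Subadditivity and Jensen's inequality give
$$w(tT_j)\le\prod_iw(a_{ij}t)\le w(tT_j/n)^n.$$
Consequently,
$$\gamma T_j\le K_j\le\kappa_nT_j,\qquad\text{where }\kappa_n=\min_{t>0}\frac{w(t/n)^n}{t},$$
and so $\rho_n(\sigma^w)\ge\gamma/\kappa_n$.

This bound is exact. Let action 1 pay $(1,\epsilon,\dots,\epsilon)$, so that $K_1\to\gamma$ as $\epsilon\to0$. Let action 2 pay $T/n$ to each player, where $T>\gamma/\kappa_n$, and let every other action pay $\epsilon$. For small $\epsilon$, action 2 is selected and $W/W^*<T$. Both facts persist in nearby games. Hence
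$$\rho_n(\sigma^w)=\gamma/\kappa_n.\tag{4}$$

Finally, take $w=w_\nu$. This function is analytic and log-concave, with $w'>0$ and $uw'<w$. The inequality $(1+y)^{-1/\nu}\ge1-y/\nu$ gives
$$\log\gamma=\int_0^1(1+s^\nu)^{-1/\nu}ds-\int_1^\infty\big[1-(1+s^{-\nu})^{-1/\nu}\big]\frac{ds}s\ \ge\ 1-\frac2{\nu^2}.$$
Also $\kappa_n\le w(1/n)^n\le e$. For $\nu=1$, direct calculation gives $\gamma=1$ and $\kappa_n=(n/(n-1))^{n-1}$. Both claims follow from (4). □

For example, $w_2(u)=u+\sqrt{1+u^2}$ gives the response $x_j=[\mu(\mu-2z_j)]^{-1/2}$, whose guarantee is at least $2/e$. This response is not translation invariant. Our main result shows that this is the price of improving on $1/e$, within the analytic regular class and with at least six actions.

**Theorem 2.** *Let $m\ge6$. Let $\sigma$ be a regular, translation-invariant response function whose Taylor series at $0$ is not that of a logarithmic response. Then there are constants $R$ and $n_0$, depending on $\sigma$, with the following property. For every $n\ge n_0$, there is a nonempty open set of $n$-player games in which*
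$$P_j(x)\le R\,3^{-n}\qquad\text{for every }x\in L(C_0)\text{ and every }j.$$
*In particular, $\rho_n(\sigma)\le mR\,3^{-n}$.*

**Proof outline:** We use many players with small payoffs to bring several actions to their peaks at almost the same point. A few special players couple these actions through the first non-logarithmic Taylor term of $\sigma$. Near the peaks, the equilibrium conditions rescale to a quadratic system. We choose a system that leads the incoming branch to an exit on which three actions have passed their peaks. A global barrier then keeps the coordination probabilities of these three actions comparable, which forces them to be exponentially small.

**Proof:**

*Step 1. Expansion at the origin.* By symmetry and regularity, $D\sigma(0)$ is a positive multiple of $I-\mathbf 1\mathbf 1^\top/m$. Rescaling $\lambda$, we may assume that $D\sigma(0)=D\sigma^{\log}(0)$. Then
$$\sigma(z)-\sigma^{\log}(z)=\Pi(z)+O(\|z\|^{d+1}),$$
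where $\Pi\ne0$ is a homogeneous polynomial map of degree $d\ge2$. It commutes with permutations, it is translation invariant, and its coordinates sum to zero.

For small $u$, the equation $x=\sigma(u/x)$, with coordinatewise division, has a unique smooth solution $X(u)$ near the uniform vector. By (1), $\sigma(z)=X(u)$ whenever $u=z\circ\sigma(z)$ is small. For the logarithm, $X^{\log}_j(u)=(1+u_j)/(m+\sum_lu_l)$. Subtracting the two fixed-point equations gives
$$X-X^{\log}=m^d\,\Pi(u)+O(\|u\|^{d+1})+O(\|u\|\,\|X-X^{\log}\|).$$
Put $\Delta=m^{d+1}\Pi$. It follows that
$$\ell_j(u):=\log X_j(u)+\log\Big(m+\sum_lu_l\Big)=\log(1+u_j)+\Delta_j(u)+O(\|u\|^{d+1}).\tag{5}$$
Since $\ell$ is smooth, this expansion can be differentiated.

Write $s_j=\log U_j$. At an equilibrium with $\lambda>0$ and all $a_i\circ U$ small, the identity $U_j=\lambda\prod_iX_j(a_i\circ U)$ shows that
$$\tilde F(s):=s-\sum_i\ell(a_i\circ e^s)\quad\text{has equal coordinates.}\tag{6}$$

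*Step 2. The available couplings.* For a positive vector $c$, define the matrix $J(c)$ by $J(c)_{jk}=c_k\,\partial_k\Delta_j(c)$. Let $\mathcal V$ be the set of matrices
$$\sum_iJ(c^i)+D+\mathbf 1g^\top,$$
where the sum is finite, the $c^i$ are positive, $D$ is diagonal, and $g\in\mathbb R^m$.

*We claim that either every antisymmetric $3\times3$ matrix, or every symmetric $5\times5$ matrix, is the upper-left block of a member of $\mathcal V$.*

The set $\mathcal V$ is a convex cone, because $J(tc)=t^dJ(c)$. It is invariant under simultaneous permutations of rows and columns. The sum of the $m!$ permuted copies of any $H\in\mathcal V$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. Hence $-H\in\mathcal V$, and $\mathcal V$ is a vector space.

Let $Q=\Delta_1-\Delta_2$. It is nonzero, since otherwise the coordinates of $\Delta$ would be equal and sum to zero. Suppose that $u_3\partial_3Q=u_4\partial_4Q$ identically. Replacing $u$ by $u+t\mathbf 1$ gives $\partial_3Q=\partial_4Q$, and therefore $\partial_3Q=0$. By symmetry and translation invariance, $Q$ is then a nonzero multiple of $(u_1-u_2)^d$. This forces
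$$(u_1-u_2)^d+(u_2-u_3)^d+(u_3-u_1)^d=0,$$
which fails at $(2,1,0)$ because $d\ge2$.

Thus, with $\alpha=e_1-e_2$ and $\tilde\alpha=e_3-e_4$, some positive $c$ has $\omega:=\alpha^\top J(c)\tilde\alpha\ne0$. Antisymmetrizing $J(c)$ under each of the transpositions $(12)$ and $(34)$ gives
$$\omega\,\alpha\tilde\alpha^\top+\omega'\,\tilde\alpha\alpha^\top\in\mathcal V$$
for some $\omega'$. The permutation $(13)(24)$ exchanges $\alpha$ and $\tilde\alpha$.

If $\omega\ne\omega'$, then $\mathcal V$ contains $\alpha\tilde\alpha^\top-\tilde\alpha\alpha^\top$ and all its permuted copies. The copies with $\alpha=e_j-e_4$ and $\tilde\alpha=e_k-e_5$, for distinct $j,k\le3$, span all antisymmetric $3\times3$ blocks.

If $\omega=\omega'$, then $\mathcal V$ contains all copies of $\alpha\tilde\alpha^\top+\tilde\alpha\alpha^\top$. Take $\alpha=e_j-e_6$ and $\tilde\alpha=e_k-e_l$ for distinct $j,k,l\le5$. The resulting blocks are $E_{jk}-E_{jl}$, where $E_{jk}=e_je_k^\top+e_ke_j^\top$. Together with $\mathbf 1\mathbf 1^\top$ and the diagonal matrices, they span all symmetric $5\times5$ matrices. This proves the claim.

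*Step 3. Two quadratic systems.* For an $r\times r$ matrix $B$ and $\delta\in\mathbb R^r$, let
$$Z=\{\xi\in\mathbb R^r:\ \xi_j^2+(B\xi)_j+\delta_j\text{ is the same for all }j\}.$$
The *sign set* of $\xi$ is $\{j:\xi_j>0\}$. We call $(B,\delta)$ a *trap* if there are a radius $R_0$, a three-element set $S$, and a set $G$ that is open and closed in $Z\cap\{\|\xi\|\le R_0\}$, such that:

- **(T1)** no point of $Z$ with $\|\xi\|\ge R_0$ has a zero coordinate;
- **(T2)** a point of $Z$ with $\|\xi\|=R_0$ lies in $G$ exactly when its sign set is $\emptyset$ or $S$.

On $Z$ we have $\xi_j^2-\xi_k^2=O(1+\|\xi\|)$, so (T1) holds for all large $R_0$. We construct a trap for each case of Step 2.

**An antisymmetric trap.** Take $r=3$, $\delta=0$, and $(B\xi)_j=\xi_{j+1}-\xi_{j-1}$, with indices modulo 3. Let $S=\{1,2,3\}$, and let $G$ be the part of the line $\mathbb R\mathbf 1$ in the box $\|\xi\|\le R_0$.

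Write a point of $Z$ as $\xi=t\mathbf 1+y$ with $y\perp\mathbf 1$. Then $(2tI+B)y$ is minus the projection of $y\circ y$ onto $\mathbf 1^\perp$. Taking Euclidean norms gives $\sqrt3\,|y|\le|y|^2$. So $y=0$ or $|y|\ge\sqrt3$, and $G$ is open and closed. Taking the inner product of the defining equations with $y$ gives
$$\sum_{j<k}(\xi_j-\xi_k)^2(\xi_j+\xi_k)=0.$$
Hence solutions whose coordinates share a sign lie on $\mathbb R\mathbf 1$. This proves (T2).

**A symmetric trap.** Take $r=5$ and $S=\{1,3,5\}$. Within this construction $x$ and $y$ denote scalars, and we write
$$\xi=(p+q,\ p-q,\ x+y,\ x-y,\ \zeta).$$
For $\beta\in[0,1]$, let $B\xi+\delta$ be the gradient, with respect to $\xi$, of
$$-308p^2+18px+4x^2+8(x-p)\zeta-6(p+x)+4\beta q-4\beta^2(q-1)y.$$
Then $B$ is symmetric, and $Z=Z_\beta$ is given by
$$pq=\beta(\beta y-1),\qquad xy=\beta^2(q-1),\tag{7}$$
$$p^2+q^2-300p+x=(\zeta+1)(\zeta+3),\tag{8}$$
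$$x^2+y^2-4x+17p=(\zeta-1)(\zeta-3).\tag{9}$$
Fix $R_0$ so that, for all $\beta\in[0,1]$, solutions with $\|\xi\|\ge R_0$ have every $|\xi_j|\ge4$. We now restrict all sets to the box $\|\xi\|\le R_0$.

Let $Y$ be the part of $Z_0$ where $p\le0$, $q\ge0$, $y\ge0$ and $x(q-1)\ge0$. By (7), $Y$ is covered by the four closed sets $Y_i$ in the table. The last column defines a subset $\Gamma_i$ of each.

| $i$ | $Y_i\subset Y$ | $\Gamma_i\subset Y_i$ |
|---|---|---|
| 1 | $q=y=0$ | $\zeta<2$ |
| 2 | $q=x=0$ | $-2<\zeta<2$ |
| 3 | $p=x=0$ | $\zeta>-2$ |
| 4 | $p=y=0$ | $q>1,\ x<2$ |

Each $\Gamma_i$ is open and closed in $Y_i$, by the following observations.

- If $q=0$, then $x\le0$ and $\zeta\ne2$. Indeed, at $\zeta=2$, (8) and (9) give the incompatible bounds $300|p|\le15+|x|$ and $17|p|\ge1+4|x|$.
- If $x=0$, the left side of (8) is nonnegative, so $\zeta\ne-2$.
- On $\Gamma_4$ we have $0\le x<2$. Then (9) gives $1\le\zeta\le3$ and $x\le1$, and (8) gives $q^2\ge7$.

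These subsets also agree on overlaps. First, $p<0$ on $Y_1$. Otherwise (8) would give $x\in[-1,0]$ and $\zeta\in[-3,-1]$, making the left side of (9) at most 5 and its right side at least 8. It follows that only consecutive sets $Y_i$ can meet. On $Y_1\cap Y_2$, (9) gives $\zeta>1$. On $Y_2\cap Y_3$, (8) gives $\zeta\in\{-3,-1\}$. On $Y_3\cap Y_4$, we have $\zeta\in\{1,3\}$ and $q^2\ge8$. In each case the two membership conditions coincide.

Therefore $\Gamma=\bigcup_i\Gamma_i$ and $Y\setminus\Gamma$ are both compact. Moreover, no point of $\Gamma$ has $(q,y)=(1,0)$, since such a point would lie in $\Gamma_4$.

On the boundary of the box, $|\zeta|\ge4$. There, a point of $\Gamma$ either lies in $\Gamma_1$ and has sign set $\emptyset$, or lies in $\Gamma_3$ and has sign set $S$. Conversely, by (7), boundary points of $Y$ with these sign sets lie in $\Gamma_1$ and $\Gamma_3$, respectively.

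Now let $\beta>0$ be small, and let $Z_\beta^+$ be the part of $Z_\beta$ with $q,y\ge0$. On this set, (7) gives $p<0<q$ and $\beta^2x(q-1)=x^2y\ge0$. Hence its accumulation points as $\beta\to0$ lie in $Y$. Choose disjoint open neighborhoods of $\Gamma$ and $Y\setminus\Gamma$, the first avoiding $(q,y)=(1,0)$. For small $\beta$ they cover $Z_\beta^+$. Let $G$ be the part of $Z_\beta^+$ in the first neighborhood.

The set $G$ is closed. It is also open in $Z_\beta$, because $q>0$ and $y>0$ on $G$: by (7), $y=0$ would force $q=1$.

For small $\beta$, each boundary point of $Z_\beta^+$ is close to a boundary point of $Y$ with the same signs. So (T2) holds within $Z_\beta^+$. It remains to check that boundary points of $Z_\beta$ with sign set $S$ or $\emptyset$ belong to $Z_\beta^+$. For $S$ this is immediate. For $\emptyset$ we have $p,x\le-4$, so (7) gives $0<q<1$ and then $y>0$. Thus every sufficiently small $\beta>0$ yields a trap.

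*Step 4. A bound on choice odds.* There is $c_0>0$ such that, if $x=\sigma(z)$ and $u=z\circ x$ satisfy $u_k\ge\|u\|/4$ and $u_j\le u_k/2$, then
$$\log(x_k/x_j)\ge c_0\min\{1,u_k\}.\tag{10}$$
For small $z$, this follows from (5). By (R1) and (R2), $u_k>u_j$ always implies $x_k>x_j$, so compactness handles any bounded range of $z$ away from zero. For large $z$, the nonnegative numbers $x_l-u_l/\|z\|$ have sum tending to zero, by (R3). Then (1) gives $x_k-x_j\ge1/(8m)-o(1)$, which completes the proof of (10).

*Step 5. The games.* Adding $\mathbf 1g^\top$ to $B$ leaves $Z$ unchanged. Steps 2 and 3 therefore provide a trap $(B,\delta)$ of size $r\in\{3,5\}$ and finitely many positive vectors $c^i$ such that
$$\sum_iJ(c^i)_{jk}=B_{jk}/2\qquad\text{for distinct }j,k\le r.$$
Call the actions $j\le r$ *active* and the others *passive*. Put $s^0_j=0$ for active actions and $s^0_j=-1/2$ for passive ones. Let $b^i=c^i\circ e^{-s^0}$.

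For small $\epsilon>0$, set $\eta=\epsilon^d$ and
$$F(s)=s-A\circ e^s-\sum_i\ell(\epsilon b^i\circ e^s).$$
We choose vectors $A$ and $s^*$, with $s^*_l=-1/2$ for passive $l$, so that
$$F_j(s^*)=-1-\frac{\eta^2\delta_j}2,\quad \partial_jF_j(s^*)=-\frac{\eta B_{jj}}2\quad(j\le r),\qquad F_l(s^*)=-1\quad(l>r).\tag{11}$$
At $\epsilon=0$, a solution is $s^*=s^0$ and $A=A^0$, where $A^0_j=1$ for active actions and $A^0_l=\sqrt e/2$ for passive ones. The Jacobian in the unknowns is block diagonal. Its active blocks are $\left(\begin{smallmatrix}0&-1\\-1&-1\end{smallmatrix}\right)$ and its passive entries are $-e^{-1/2}$. The implicit function theorem thus gives solutions with $(s^*,A)\to(s^0,A^0)$ as $\epsilon\to0$.

By (5) and (11), all off-diagonal entries of $DF(s^*)$ are $O(\eta)$, and its active block is $-\eta B/2+o(\eta)$.

Fix $R\ge8$ that exceeds every ratio $b^i_j/b^i_k$ and satisfies $c_0R/4>\log R$. Consider games with one *special* player for each $b^i$ and with $N\ge R$ *small* players. Call such a game *$\epsilon$-admissible* if:

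- all payoffs are less than $\sqrt\epsilon$;
- each special player's payoff ratios are less than $R$;
- each small player's payoffs lie in $(1/(2N),2/N)$;
- the supremum of $\|\tilde F(s)-F(s)\|$ over $\|e^s\|\le2R$ is less than $\eta^3$.

These conditions are open. For small $\epsilon$, the first ensures that (6) applies whenever $\|U\|\le2R$.

For fixed small $\epsilon$, admissible games exist for every large $N$. Give special player $i$ the payoffs $\epsilon b^i$, and give each small player the payoffs $A/N$. The last condition then holds because $N\ell(A\circ U/N)\to A\circ U$ uniformly on bounded sets.

It suffices to prove the theorem's bound in all $\epsilon$-admissible games for one small $\epsilon$. Below, estimates as $\epsilon\to0$ are uniform over these games.

*Step 6. Global barriers.* Let $\tau_j=e^{s_j^*}$ for active actions and $\tau_j=1$ for passive ones, so that every $\tau_j\to1$. Define the thresholds
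$$\theta_j(U)=\max\{\tau_j,\ \|U\|/R\}.$$
The *label* of an equilibrium is the set $\{j:U_j>\theta_j(U)\}$. We show that, at any equilibrium,
$$U_j=\theta_j(U)\quad\text{implies}\quad U_j=\tau_j\ \text{ and }\ \|U\|<R\tau_j.\tag{12}$$

Otherwise some $k$ has $U_k=\|U\|=RU_j\ge R/2$. Each special player then has $a_{ik}U_k>a_{ij}U_j$, and hence $x_{ik}>x_{ij}$. Each small player satisfies the hypotheses of (10), with $u_k\ge R/(4N)$. Thus
$$\log R=\sum_i\log(x_{ik}/x_{ij})\ge c_0R/4,$$
contrary to the choice of $R$.

For $\|U\|\le2R$ we have, uniformly,
$$\tilde F_j(s)=s_j-A_j^0e^{s_j}+o(1).\tag{13}$$
For an active action this is at most $-1+o(1)$. For a passive action with $U_l=1$ it equals $-\sqrt e/2+o(1)$, which is larger. By (6) and (12), no passive action is ever at its threshold. Connectedness gives
$$U_l<\theta_l(U)\quad\text{on }C_0,\text{ for every passive }l.\tag{14}$$

*Step 7. Rescaling near the peaks.* Define $\xi_j=(s_j-s_j^*)/\eta$ for $j\le r$, and set $\|\xi\|=\infty$ at $\lambda=0$. Let $\epsilon\to0$ along a sequence. For each term, take an admissible game and a point of its $C_0$ at which either $\|\xi\|\le R_0$ or some active action is at its threshold.

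*We claim that $\xi$ stays bounded and that its accumulation points lie in $Z$.*

In the first case, (14) gives $\|U\|\le1+o(1)$. In the second, (12) gives $\|U\|\le R+o(1)$. In both cases, (6) applies, every passive $s_l$ is at most $o(1)$, and some active $s_j$ tends to zero. By (13), the common value in (6) tends to $-1$.

The function $s-e^s$ has its unique maximum $-1$ at zero. The function $s-(\sqrt e/2)e^s$ is strictly increasing up to a positive value of $s$, and it equals $-1$ at $s=-1/2$. Hence $t:=s-s^*\to0$.

Let $t'$ and $t''$ be the active and passive parts of $t$. The second derivatives of $F$ converge, uniformly near $s^0$, to those of $s-A^0\circ e^s$. Taylor's formula and Step 5 give
$$\tilde F_j(s)=-1-\tfrac12\big[t_j^2+\eta(Bt')_j+\eta^2\delta_j\big]+O(\eta\|t''\|)+o(\eta^2+\|t\|^2)\qquad(j\le r),$$
$$\tilde F_l(s)=-1+\big(\tfrac12+o(1)\big)t_l+O(\eta^2+\|t\|^2)\qquad(l>r).$$
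Equating active and passive coordinates yields $\|t''\|=O(\eta^2+\|t'\|^2)$. Substituting this bound and dividing by $\eta^2$, we find that the numbers $\xi_j^2+(B\xi)_j+\delta_j$ agree up to $o(1+\|\xi\|^2)$.

In the first case $\xi$ is bounded by assumption. In the second, some $\xi_j=0$, so $\|\xi\|^2\le O(1+\|\xi\|)+o(\|\xi\|^2)$, and $\xi$ is again bounded. The claim follows.

*Step 8. The limit of the component.* Choose disjoint open neighborhoods $\mathcal N$ of $G$ and $\mathcal N'$ of its complement in $Z\cap\{\|\xi\|\le R_0\}$. On $C_0$, the inequality $\|\xi\|\le R_0$ implies $\|U\|\le2$, and the label is then the sign set of $\xi$. By Step 7, (T1) and (T2), the following hold on $C_0$ in every admissible game once $\epsilon$ is small:

1. If some action is at its threshold, then $\|\xi\|<R_0$.
2. If $\|\xi\|\le R_0$, then $\xi\in\mathcal N\cup\mathcal N'$.
3. If $\|\xi\|=R_0$, then $\xi\in\mathcal N$ exactly when the label is $\emptyset$ or $S$.

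Define a function from $C_0$ to $\{0,1\}$ as follows. Where $\|\xi\|\le R_0$, it indicates whether $\xi\in\mathcal N$. Where $\|\xi\|\ge R_0$, it indicates whether the label is $\emptyset$ or $S$. By items 1 and 2, it is locally constant on each of these two closed sets. By item 3, the definitions agree on their intersection. The function equals one at $\lambda=0$, so it equals one throughout $C_0$.

If $\|\xi\|\le R_0$ or the label is empty, then $\|U\|\le2$. By (2), every point of $C_0$ with sufficiently large $\lambda$ therefore has label $S$. At such a point, $P_j>\max_lP_l/R$ for all three $j\in S$. The inequality of arithmetic and geometric means gives
$$\max_lP_l\le R\prod_{j\in S}P_j^{1/3}=R\prod_{i=1}^n\Big(\prod_{j\in S}x_{ij}\Big)^{1/3}\le R\,3^{-n}.$$
This bound passes to $L(C_0)$, which proves the theorem. □

An analytic response is determined by its Taylor series at the origin. The two theorems therefore give the following sharp conclusion.

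**Corollary 1.** *Let $m\ge6$, and let $\sigma$ be an analytic, regular, translation-invariant response function. Then*
$$\inf_{n\ge2}\rho_n(\sigma)=\begin{cases}1/e&\text{if }\sigma\text{ is logarithmic},\\0&\text{otherwise.}\end{cases}$$
*For every $m\ge2$, the supremum of $\inf_n\rho_n(\sigma)$ over all analytic regular response functions equals one.*

In particular, with six or more actions, the logit and probit paths can lose an exponential factor in welfare on open sets of games.

## 4. Discussion

The logarithm loses welfare because its index favors evenly divided payoffs. The other responses in Corollary 1 can lose much more, because their paths can end at mixed equilibria. The difference is visible in (5). Under the logarithm, the odds between two actions depend only on the payoffs earned through those two actions. Every other response in the class lets a third action affect these odds, and an arbitrarily weak effect suffices to build a trap.

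Equation (3) avoids this effect and also gives exact selection rules. With two players, $w(u)=\sqrt{1+u^2}$ yields $K_j=a_{1j}+a_{2j}$, so the total-payoff maximizer is selected whenever it is unique.

For any number of players and any $p>0$, one can take $w(u)=\exp(u^p/p)$ for $u\le1$ and $w(u)=e^{1/p}u$ for $u\ge1$. This is a boundary case, since (3) may have several solutions when the best payoff is tied. If equilibria are defined directly by (3), the selection argument in Theorem 1 still applies. Here $tf_j'(t)/f_j(t)=1-\sum_i\min\{(a_{ij}t)^p,1\}$, and therefore
$$K_j=e^{1/p}\Big(\sum_ia_{ij}^p\Big)^{1/p}.$$
Thus $p=1$ gives exact efficiency in generic games. The choice $p=1/2$ gives the square-root rule for every $n$, which Dong and Zhang (2026) show to fail for the logarithm with three players.

Theorem 2 holds the response fixed as the number of players grows, so it does not rule out responses tuned to a particular $n$. It also leaves open games with at most five actions, and non-analytic responses that agree with the logarithm to infinite order at the origin. It would be useful to know whether a response of the latter kind can exceed $1/e$ when there are many actions.
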